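# Langevin Monte-Carlo on Neural Nets Has a Critical Rényi Order That No Step-Size Can Raise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Jha and Mukherjee proved that on regularized depth-2 nets with a bounded activation and a fixed outer layer, Langevin Monte Carlo (LMC) converges to the Gibbs measure in Rényi divergence of every order. We determine how far this extends. For the activation $z-\sin z$, at any width, data and temperature, and for any weight decay $\lambda$ above their Villani threshold, there is a critical order $q_*=1+\lambda/(\|a\|^2\|\Sigma\|_{\rm op})$. Here $a$ is the outer layer and $\Sigma$ is the second moment matrix of the inputs. Below $q_*$ the divergence falls to $\tilde O(h)$ at step-size $h$. At and above $q_*$ it becomes infinite, however small $h$ is. Over all smooth Lipschitz activations, the threshold on weight decay for order $q$ is exactly $q-\frac12$ times the Villani threshold. For nets built from the standard non-oscillating activations we prove a dichotomy: LMC converges at every order if the gradient grows at most linearly, and otherwise at no order above 1. SoftPlus nets are of the first kind, which answers a question of Kumar et al. Under squared loss, tanh and sigmoid nets with a trained outer layer are of the second kind, although LMC converges on them in relative entropy.

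## 1 Introduction

Training a neural net means minimizing a non-convex function of its weights, and few algorithms are known to succeed without assumptions on the size of the net or on the data. One of them is gradient descent with added Gaussian noise. For a potential $V$ on $\mathbb R^D$ and a step-size $h>0$, this is the Langevin Monte Carlo (LMC) algorithm,

$$W_{k+1}=W_k-h\nabla V(W_k)+\sqrt{2h}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I)\ \text{independent}.\tag{1}$$

It discretizes the Langevin diffusion, whose stationary law is the Gibbs measure $\mu\propto e^{-V}$.

Kumar et al. (2025) analyse (1) on depth-2 nets with a bounded activation and a fixed outer layer. Their argument has two parts. Weight decay above a width-independent threshold $\lambda_c$ makes the loss a Villani function, so $\mu$ satisfies a Poincaré inequality. The loss also has a Lipschitz gradient, so LMC reaches $q$-Rényi divergence $\varepsilon$ from $\mu$ in $\tilde O(1/\varepsilon)$ steps, for every $q$ (their Theorem 4.2). The case $q=2$ then yields their risk bound. They expect the method to reach richer models, and they leave open the case of SoftPlus nets, where the first part holds and the gradient is not Lipschitz.

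One might expect that a stable chain can always make up for a non-Lipschitz gradient by taking smaller steps. We show that it cannot, and we compute exactly which Rényi orders are lost.

### 1.1 Summary of Results

The table gives the outcome for depth-2 nets under squared loss, with $\alpha=\|a\|^2\|\Sigma\|_{\rm op}$. The outer layer is fixed except in the last row. At each listed order the rate is $\tilde O(1/\varepsilon)$. At every other order the divergence becomes infinite, for every step-size and every initialization.

| Net | Weight decay | Orders of convergence | Result |
|---|---|---|---|
| Bounded activation | $\lambda>\lambda_c$ | all | Kumar et al. |
| $\sigma(z)=z-\sin z$ | $\lambda>\lambda_c$ | $q<1+\lambda/\alpha$ | Theorem 4.1 |
| Worst smooth Lipschitz activation and data | $\lambda>\lambda_c$ | $q<\frac12+\lambda/\lambda_c$ | Theorem 4.2 |
| SoftPlus | $\lambda>0$ | all | Corollary 4.5 |
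| tanh or sigmoid, outer layer trained | $\lambda>0$ | $q=1$ only | Theorem 4.4 |

One neuron shows the mechanism behind the second row. Take $V(w)=\frac12(w-\sin w)^2+\frac\lambda2w^2$. Then $\mu$ decays like $e^{-(1+\lambda)w^2/2}$, but $V'(w)=\lambda w$ on $2\pi\mathbb Z$. A diffusion moving outwards must cross the steep parts of $V$, whereas LMC can jump from one multiple of $2\pi$ to another. Far from the origin the cost of aiming these jumps is of lower order. So LMC develops tails at least as heavy as $e^{-\lambda w^2/2}$, whatever $h$ is.

The last two rows are instances of a general dichotomy, Theorem 4.3, which also settles tanh nets of every depth. The constants in our convergence statements depend on the instance, and we do not track them.

### 1.2 Comparison To Existing Literature

*Firstly,* the earlier examples of infinite Rényi divergence that we know of have a different cause. For a Gaussian target, Vempala & Wibisono (2019) found that the bias is infinite above an order proportional to $1/h$, so any fixed order is recovered by reducing $h$. For targets with very light tails the chain is unstable (Roberts & Tweedie, 1996). In Theorem 4.1 the chain is stable, it converges at the usual rate below $q_*$, and $q_*$ does not depend on $h$. We know of no earlier target, neural or otherwise, with such a critical order in $(1,\infty)$.

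*Secondly,* Theorem 4.2 measures what the Villani condition leaves out. For $\lambda_c<\lambda\le\frac32\lambda_c$ the loss is a Villani function, yet the 2-Rényi divergence used by Kumar et al. can be infinite. No fixed multiple of $\lambda_c$ gives all orders.

*Thirdly,* the general Rényi guarantees for LMC (Chewi et al., 2024; Mousavi-Hosseini et al., 2023) assume a globally Hölder gradient. For the regularized losses of standard smooth nets, Theorem 4.3 replaces this by a condition that is necessary and sufficient.

## 2 Related Works

### 2.1 Review of Works on Langevin Training of Neural Nets

Raginsky et al. (2017) obtained risk bounds for Langevin algorithms on smooth dissipative losses. Building on Shi et al. (2023), Gopalani & Mukherjee (2025) and Gopalani et al. (2024) verified the Villani conditions for depth-2 nets. For SoftPlus they proved convergence in continuous time only. Sun et al. (2026) carried the continuous-time analysis to attention layers and low-rank adaptation, and Tiwary et al. (2026) bound the isoperimetric constants of the posteriors of wide nets. Our results concern the passage from such continuous-time information to the algorithm.

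### 2.2 Review of Langevin Monte-Carlo Beyond Lipschitz Gradients

For drifts of linear growth with a Lyapunov function, weak convergence of averaged Euler schemes is classical (Lamberton & Pagès, 2002). Johnston et al. (2025) give Wasserstein rates under linear growth, convexity at infinity and semi-convexity. SoftPlus losses are in general not semi-convex. Superlinear gradients are usually handled by modifying the algorithm (Lytras et al., 2026).

The closest precedent for Theorem 4.3(b) is Hutzenthaler et al. (2018), who showed that Euler schemes can lose the exponential integrability of the underlying equation. Kong & Tao (2020) study a different effect of oscillations that the step-size does not resolve, in deterministic gradient descent.

Our proofs borrow several ideas. Lemma B.1 compares LMC with the diffusion on a good event, in the manner of Ganesh & Talwar (2020) and Erdogdu et al. (2022). The tail estimates use the action functional of Freidlin & Wentzell (2012) and limiting differential inclusions as in Benaïm et al. (2005). The chain rule behind Theorem 4.3(a) is due to Schechtman (2024), in the framework of Bolte & Pauwels (2021).

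## 3 The Mathematical Setup of Neural Nets and Langevin Monte-Carlo

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The positive constants $c,C$ may change from line to line.

**Definition 1 (The Depth-2 Losses).** Let $\sigma\in C^\infty(\mathbb R)$ have bounded first and second derivatives, and put $M_D=\sup|\sigma'|$. We do not require $\sigma$ to be bounded. Fix an outer layer $a\in\mathbb R^p\setminus\{0\}$, data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\le n$ with $B_x=\max_i\|x_i\|>0$, and $\lambda>0$. For $W\in\mathbb R^{p\times d}$ with rows $w_j$, let

$$\tilde L(W)=\frac1{2n}\sum_{i=1}^n\big(a^\top\sigma(Wx_i)-y_i\big)^2+\frac\lambda2\|W\|^2 .$$

We write

$$\Sigma=\frac1n\sum_ix_ix_i^\top,\qquad \alpha=\|a\|^2\|\Sigma\|_{\rm op},\qquad \lambda_c=2M_D^2B_x^2\|a\|^2 .$$

Thus $\lambda_c$ is the Villani threshold of Kumar et al. (2025, Lemma 3.2), with the optimal Lipschitz constant of $\sigma$. For this and every later loss, the potential at temperature $s>0$ is $V=2\tilde L/s$.

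**Definition 2 (Oscillating Activations).** An activation is *oscillating with amplitude* $\eta>0$ if $\sigma(z)=z+\psi(z)$, where $\psi$ is smooth and periodic and $\max|\psi'|=-\psi'(0)=\eta$. For example, $z-\sin z$ has amplitude 1.

**Definition 3 (Regular and Tame Potentials).** A potential $V\in C^2(\mathbb R^D)$ is *regular* if, for some $r\ge0$,

$$V(w)\ge c\|w\|^2\qquad\text{and}\qquad\|\nabla^2V(w)\|\le C(1+\|w\|)^r.$$

Its gradient has *linear growth* if $\|\nabla V(w)\|\le C(1+\|w\|)$. It is *tame* if it is definable in an o-minimal structure on the real field.

Every neural potential in this paper is regular. Functions built by finitely many arithmetic operations, exponentials and logarithms are tame (Wilkie, 1996). This covers tanh, sigmoid and SoftPlus nets of any depth, under squared or logistic loss.

### 3.1 Villani Functions and Two Quoted Results

A smooth $L$ is a *Villani function* if $L\to\infty$ at infinity and, for each $s>0$, $e^{-2L/s}$ is integrable and $\|\nabla L\|^2/s-\Delta L\to\infty$ at infinity. Unbounded activations preserve this property, as Gopalani & Mukherjee (2025) observed for SoftPlus. Appendix C.1 has the short proof.

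**Lemma 3.1.** If $\lambda>\lambda_c$, the loss in Definition 1 is a Villani function.

The measure $\mu$ satisfies a *Poincaré inequality* if $\mathrm{Var}_\mu(f)\le C_{PI}\,\mathbb E_\mu\|\nabla f\|^2$ for all smooth $f$.

**Theorem 3.2 (Bakry et al., 2008, Theorem 1.4).** Suppose that some $C^2$ function $H\ge1$ tends to infinity at infinity and satisfies $\Delta H-\langle\nabla V,\nabla H\rangle\le C-cH$. Then $\mu$ satisfies a Poincaré inequality.

**Theorem 3.3 (Schechtman, 2024, Theorem 1.1 with Propositions 2.15 and 3.6).** Let $(f_\epsilon)_{\epsilon>0}$ be a definable family of $C^1$ functions on $\mathbb R^D$ whose gradients are locally bounded, uniformly in $\epsilon\le1$. Suppose $f_\epsilon\to U$ locally uniformly as $\epsilon\to0$. Let $\Gamma(w)$ be the set of limits of $\nabla f_{\epsilon_j}(w_j)$ with $\epsilon_j\to0$ and $w_j\to w$. Then for every absolutely continuous curve $\gamma$ and every measurable $g(t)\in\operatorname{conv}\Gamma(\gamma(t))$,

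$$\tfrac{d}{dt}U(\gamma(t))=\langle g(t),\dot\gamma(t)\rangle\quad\text{for almost every }t.$$

### 3.2 The Langevin Monte Carlo Algorithm

Let $\pi_k$ be the law of $W_k$ in (1). Some lower bounds allow any deterministic schedule $h_0,h_1,\ldots>0$ in place of $h$, and then $t_k=h_0+\dots+h_{k-1}$. For $q>1$ let

$$R_q(\pi\|\mu)=\frac1{q-1}\log\int\Big(\frac{d\pi}{d\mu}\Big)^qd\mu,$$

and let $R_1$ be the relative entropy. These are nondecreasing in $q$.

We call $\pi_0$ *admissible* if $\int e^{\theta V}d\pi_0<\infty$ for all $\theta<1$. Point masses and $\mu$ itself are admissible. In all our convergence results, so are Gaussians of small enough variance.

**Definition 4 (Convergence and Blow-Up).** LMC *converges at order* $q$ if for every admissible $\pi_0$ there are $\bar h,b>0$ such that

$$R_q(\pi_k\|\mu)\le h\log^b(1/h)\qquad\text{whenever }h\le\bar h\text{ and }kh\ge\log^b(1/h).$$

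LMC *blows up at order* $q$ if for every $h>0$ and every $\pi_0$, we have $R_q(\pi_k\|\mu)=\infty$ for all large $k$.

Convergence gives accuracy $\varepsilon$ in $\tilde O(1/\varepsilon)$ steps. Blow-up implies that any invariant law of the chain has infinite divergence from $\mu$.

## 4 Main Results on the Critical Rényi Order

**Theorem 4.1 (The Critical Order at Any Size and Data).** In Definition 1, let $\sigma$ be oscillating with amplitude $\eta$. Suppose $\lambda>\max(1,\eta-1)\,\alpha$, which holds whenever $\lambda>\lambda_c$. Put

$$q_*=\frac{\lambda+\alpha}{\eta\,\alpha}>1 .$$

Then for every $s>0$:

(a) LMC converges at every order $q\in[1,q_*)$.

(b) LMC blows up at every order $q\ge q_*$.

(c) For $q>q_*$, any schedule of step-sizes and any $\pi_0$, we have $R_q(\pi_k\|\mu)=\infty$ as soon as

$$t_k>\frac{s}{4(\lambda+\alpha-\eta\alpha)}\,\log\frac{q_*(q-1)}{q-q_*}.$$

**Remark.** Parts (b) and (c) apply even to $\pi_0=\mu$, from which the diffusion stays exactly at equilibrium. If the inputs have a constant non-zero coordinate, as in a net with biases, then $\psi'$ may attain the value $-\eta$ anywhere, not necessarily at 0. The theorem then covers the Snake activation $z+\sin^2z$ of Ziyin et al. (2020), with $q_*=1+\lambda/\alpha$.

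Next we find the exact width-independent threshold that replaces $\lambda_c$ for unbounded activations.

**Theorem 4.2 (The Sharp Regularization Threshold).** Let $q>1$ and $s>0$.

(a) For every activation, net and data set in Definition 1, LMC converges at order $q$ if $\lambda>(q-\frac12)\lambda_c$.

(b) There is one activation, independent of all other parameters, with the following property. For every $p$, $d$ and $a$, and every data set consisting of one point, LMC blows up at order $q$ if $\lambda\le(q-\frac12)\lambda_c$.

For tame potentials there are no intermediate critical orders.

**Theorem 4.3 (Dichotomy for Tame Potentials).** Let $V$ be regular and tame.

(a) If $\nabla V$ has linear growth, LMC converges at every order $q\in[1,\infty)$.

(b) Otherwise $R_q(\pi_k\|\mu)=\infty$ for every $q>1$, every $k\ge2$, every schedule of step-sizes and every $\pi_0$.

The second case can occur for a stable chain. It is enough to train the outer layer of the nets of Kumar et al.

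**Theorem 4.4 (Training the Outer Layer).** Let $\sigma$ be tanh or the sigmoid. In Definition 1, train both $a$ and $W$, with penalty $\frac\lambda2(\|a\|^2+\|W\|^2)$. For every size, data set and $\lambda,s>0$, LMC converges at order 1, and the conclusion of Theorem 4.3(b) holds.

**Corollary 4.5 (Standard Nets).** Let $\lambda,s>0$ be arbitrary.

(a) For the SoftPlus activation in Definition 1, LMC converges at every order, at any size and data.

(b) Consider the depth-$K$ net $a^\top\tanh(W^{K-1}\cdots\tanh(W^1x))$, with $K\ge2$, any widths and weight decay on all trained layers. Suppose $\sum_iy_ix_i\ne0$, and $a\neq0$ if it is fixed. LMC converges at every order for the depths in the table. At all other depths the conclusion of Theorem 4.3(b) holds.

| | Squared loss | Logistic loss |
|---|---|---|
| $a$ fixed | $K=2,3$ | $K=2,3$ |
| $a$ trained | none | $K=2$ |

**Remark.** By Cauchy–Schwarz, $|\mathbb E\tilde L(W_k)-\mathbb E_\mu\tilde L|^2\le\mathrm{Var}_\mu(\tilde L)\,(e^{R_2(\pi_k\|\mu)}-1)$. Also $\mathbb E_\mu\tilde L\to\min\tilde L$ as $s\to0$. So part (a) gives a convergent discrete-time noisy gradient method for SoftPlus nets, as asked in Section 6 of Kumar et al. (2025).

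### 4.1 Sketch of the Proof of the (Main) Theorem 4.1

(i) Far along the direction in which $V$ grows fastest, a relatively small change of $W$ puts every pre-activation near a minimum of $\sigma'$. At such points the gradient is $1-1/q_*$ times its average size. We bound the probability that LMC visits only such points, and obtain tails at least as heavy as $e^{-(1-1/q_*)V}$ in that direction.

(ii) An operator norm bound shows that no point is worse than these. Hence for each $\theta<1-1/q_*$ and small $h$, the density of $\pi_k$ is at most $Ch^{-D/2}e^{-\theta V}$.

(iii) By Girsanov's theorem, $d\pi_k/d\mu$ is close to 1 in every $L^q(\mu)$, up to a remainder whose $L^1$ norm is smaller than any power of $h$. Interpolating with (ii) makes the remainder harmless for $q<q_*$.

## 5 Discussion

Our examples lie outside the hypotheses of Kumar et al. (2025) and do not contradict their theorems. They show that neither the bounded activation nor the fixed outer layer can simply be dropped from the Rényi guarantee.

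The obstruction lies in the tails. In Theorems 4.1 and 4.4 the iterates converge in relative entropy, so these results do not rule out risk minimization. They rule out uniform control of rare events at orders above the critical one.

Two questions remain. (a) We have not determined the critical order of oscillating nets when $\lambda<\alpha$, which is below the Villani threshold. Lemma A.1 still gives an upper bound there. (b) Our bound on the step-size comes from a compactness argument, and it would be useful to know its dependence on the size of a SoftPlus net.

## Appendix A. Intermediate Results on Blow-Up

**Overview of the Proofs.** Appendices A and B treat general regular potentials. Appendix C verifies their hypotheses for each theorem.

Both lemmas here use a consequence of Jensen's inequality: for $q>1$ and any ball $A$,

$$e^{(q-1)R_q(\pi\|\mu)}\ge\pi(A)^q\,\mu(A)^{1-q}.\tag{2}$$

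In this appendix only, constants may depend on $k$ and on the step-sizes.

**Lemma A.1 (Weak Gradients Near a Line).** Let $V$ be regular, $E$ a unit vector, $M>0$, $m\in\mathbb R$ and $q>1$. Suppose there are points $Y(t)$ such that, as $|t|\to\infty$,

$$Y(t)=tE+o(|t|),\qquad\nabla V(Y(t))=mtE+o(|t|),\qquad V(Y(t))=\tfrac M2t^2+o(t^2).\tag{3}$$

(i) If $qm\le(q-1)M$, then LMC blows up at order $q$.

(ii) If $m>0$, then for any schedule and any $\pi_0$, we have $R_q(\pi_k\|\mu)=\infty$ whenever $1-e^{-2mt_k}>\frac{qm}{(q-1)M}$.

*Proof.* Define $v_0=0$ and $v_{j+1}=(1-mh_j)^2v_j+2h_j$. We first show that for $k\ge1$,

$$q/v_k<(q-1)M\quad\Longrightarrow\quad R_q(\pi_k\|\mu)=\infty.\tag{4}$$

Put $P_j=\prod_{j<i<k}(1-mh_i)$, so that $v_k=\sum_{j<k}2h_jP_j^2$. Set $z_0=0$ and $z_{j+1}=(1-mh_j)z_j+2h_jP_j/v_k$. Then

$$z_k=1,\qquad\sum_{j<k}\frac{(z_{j+1}-(1-mh_j)z_j)^2}{4h_j}=\frac1{2v_k}.$$

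Let $R\to\infty$, and set $Y(0)=0$. Fix a ball $A_0$ with $\pi_0(A_0)>0$. For $1\le j\le k$, let $A_j$ be the ball of radius $R^{-r}$ around $Y(Rz_j)$. The Hessian of $V$ is $O(R^r)$ on these balls. So by (3), uniformly for $w\in A_j$ and $0\le j\le k$,

$$w=Rz_jE+o(R),\qquad\nabla V(w)=mRz_jE+o(R).$$

The transition density from any point of $A_j$ to any point of $A_{j+1}$ is therefore

$$\exp\Big(-R^2\,\frac{(z_{j+1}-(1-mh_j)z_j)^2}{4h_j}+o(R^2)\Big).$$

Each ball has volume $e^{o(R^2)}$. Multiplying over $j$ gives $\pi_k(A_k)\ge\exp(-R^2/(2v_k)+o(R^2))$.

On $A_k$ the gradient is $O(R)$, so $V=MR^2/2+o(R^2)$ there and $\mu(A_k)\le\exp(-MR^2/2+o(R^2))$. Now (2) gives (4).

For (i), take $h_j=h$. If $0<mh<2$, then $1/v_k\to m(1-mh/2)<m$. Otherwise $1/v_k\to0$. In both cases the condition in (4) holds for all large $k$.

For (ii), put $\delta_j=1-mv_j$. Then $\delta_0=1$ and $\delta_{j+1}=(1-mh_j)^2\delta_j-m^2h_j^2$. If $\delta_j\le e^{-2mt_j}$, then since $e^{-2mt_j}\le1$,

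$$\delta_{j+1}\le e^{-2mt_j}(1-2mh_j)\le e^{-2mt_{j+1}}.$$

By induction $v_k\ge(1-e^{-2mt_k})/m$, and (4) applies. ∎

**Lemma A.2 (Superlinear Gradients).** If $V$ is regular and $\nabla V$ does not have linear growth, then the conclusion of Theorem 4.3(b) holds.

*Proof.* Take a sequence of points $y$ along which $R=\|y\|\to\infty$ and $G/R\to\infty$, where $G=\|\nabla V(y)\|$.

Since $k\ge2$, the law $\pi_{k-1}$ is a convolution with a Gaussian, so its density is at least $e^{-C(1+\|w\|^2)}$. It therefore gives mass at least $e^{-CR^2}$ to the ball of radius $R^{-r}$ around $y$. On this ball, $w-h_{k-1}\nabla V(w)$ is within $O(1)$ of $y'=y-h_{k-1}\nabla V(y)$. Hence the unit ball $A$ around $y'$ has $\pi_k(A)\ge e^{-CR^2}$.

On the other hand $\|y'\|\ge h_{k-1}G-R$, so $\mu(A)\le Ce^{-cG^2}$. The right side of (2) tends to infinity. ∎

## Appendix B. Intermediate Results on Convergence

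Here the step-size $h$ is constant and sufficiently small, and constants do not depend on $h$ or $k$. We write $\ell=\log(1/h)$ and $\underline t=h\lfloor t/h\rfloor$, and $\|\cdot\|_j$ for the norm of $L^j(\mu)$. A quantity is *negligible* if it is $O(h^A)$ for every $A$.

The *interpolated chain* solves $dX_t=-\nabla V(X_{\underline t})\,dt+\sqrt2\,dB_t$, where $B$ is a Brownian motion. Its values at the times $kh$ follow (1).

### B.1 The Bulk of the Law of the Iterates

**Lemma B.1.** Let $V$ be regular and let $\mu$ satisfy a Poincaré inequality. Suppose $\mathbb Ee^{c\|W_k\|}\le C$ for all $k$ and all small $h$. Put $b=6r+10$. For $kh\ge\ell^b$ we can write

$$\rho:=\frac{d\pi_k}{d\mu}=1+u+\omega,$$

where $\int u\,d\mu=0$, $\|u\|_j^2=O(h\ell^b)$ for each fixed even $j$, and $\|\omega\|_1$ is negligible. Moreover $R_1(\pi_k\|\mu)=O(h\ell^b)$.

*Proof.* **Step 1: Running the diffusion.** Let $N=\lceil\ell^{2r+6}/h\rceil<k$ and $T=Nh$. Let $\nu$ be $\pi_{k-N}$ conditioned on $\{\|w\|\le\ell^2\}$. The discarded mass is negligible.

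The Lebesgue density of $\pi_{k-N}$ is at most $(4\pi h)^{-D/2}$, and $V(w)\le C(1+\|w\|)^{r+2}$. Hence $d\nu/d\mu\le\exp(\ell^{2r+5})$.

Under $\mathbb P$, let $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ with $X_0\sim\nu$. This diffusion is reversible for the probability measure $\mu$ and does not explode. Let $\varphi$ be the density of $X_T$ with respect to $\mu$. The semigroup contracts $L^\infty$, and it contracts mean-zero functions in $L^2$ at rate $1/C_{PI}$. So for each fixed $j\ge2$,

$$\|\varphi-1\|_j^j\le\|\varphi-1\|_\infty^{j-2}\|\varphi-1\|_2^2\le\exp\big(j\ell^{2r+5}-2T/C_{PI}\big),\tag{5}$$

which is negligible.

**Step 2: Changing the drift.** Put

$$\Delta_t=\nabla V(X_t)-\nabla V(X_{\underline t}),\qquad\epsilon=\sqrt h\,\ell^{2r+2},\qquad\tau=T\wedge\inf\{t:\|\Delta_t\|>\epsilon\}.$$

Define $d\mathbb Q=Z\,d\mathbb P$, where

$$Z=\exp\Big(\frac1{\sqrt2}\int_0^\tau\langle\Delta_t,dB_t\rangle-\frac14\int_0^\tau\|\Delta_t\|^2dt\Big).$$

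The stochastic integral has quadratic variation at most $\epsilon^2T\le2h\ell^b\le1$. So the exponential martingale has bounded moments of each order, and the Burkholder–Davis–Gundy inequality gives

$$\mathbb E_{\mathbb P}|Z-1|^{2j}=O\big((h\ell^b)^j\big).\tag{6}$$

By Girsanov's theorem, under $\mathbb Q$ the process $X$ agrees up to time $\tau$ with an interpolated chain $\tilde X$ started from $\nu$. Consider the event that, up to time $T$, all grid values of $\tilde X$ have norm at most $\ell^2$ and its driving Brownian motion moves by at most $\sqrt h\,\ell$ within each step. Since $\nu\le2\pi_{k-N}$, this event fails with probability at most $CNe^{-c\ell^2}$, which is negligible.

On this event $\|\tilde X_t-\tilde X_{\underline t}\|\le2\sqrt h\,\ell$. Hence $\|\nabla V(\tilde X_t)-\nabla V(\tilde X_{\underline t})\|\le C\sqrt h\,\ell^{2r+1}<\epsilon$ for all $t\le T$. If $\tau<T$, right-continuity would give $\|\Delta_\tau\|\ge\epsilon$. So $\tau=T$ on this event.

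It follows that the $\mathbb Q$-law of $X_T$ is at negligible total variation distance from $\pi_k$. Let $1+u$ be its density with respect to $\mu$, and let $\omega=\rho-1-u$. Then $\int u\,d\mu=0$, $\|\omega\|_1$ is negligible, and

$$u=(\varphi-1)+\varphi\cdot\mathbb E_{\mathbb P}[Z-1\mid X_T=\cdot\,].$$

By Jensen and Cauchy–Schwarz, the $j$-th power of the $L^j(\mu)$ norm of the last term is at most

$$\mathbb E_{\mathbb P}\big[\varphi(X_T)^{j-1}|Z-1|^j\big]\le\Big(\int\varphi^{2j-1}d\mu\Big)^{1/2}\big(\mathbb E_{\mathbb P}|Z-1|^{2j}\big)^{1/2}.$$

Now (5) and (6) give $\|u\|_j^2=O(h\ell^b)$.

**Step 3: Relative entropy.** We have $R_1=\int\Phi(\rho)\,d\mu$ with $\Phi(t)=t\log t-t+1$. This function satisfies $\Phi(t)\le(t-1)^2$ and $\Phi(t)\le|t-1|(1+\log_+t)$. The bound $(4\pi h)^{-D/2}$ on the Lebesgue density of $\pi_k$ gives $1+\log_+\rho\le\Lambda:=C\ell+V$. Splitting according to whether $|\omega|\le|u|$, we get

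$$R_1\le4\|u\|_2^2+2\int|\omega|\Lambda\,d\mu\le4\|u\|_2^2+2\|\omega\|_1^{1/2}\Big(\int(\rho+1+|u|)\Lambda^2d\mu\Big)^{1/2}.$$

The last integral is $O(\ell^2)$ by the moment hypothesis, so the second term is negligible. ∎

### B.2 The Tails of the Law of the Iterates

In this subsection $V$ is regular and $\nabla V$ has linear growth. Let

$$\Gamma(w)=\Big\{\lim_jR_j^{-1}\nabla V(R_jw_j)\;:\;R_j\to\infty,\ w_j\to w\Big\}.$$

This compact set lists the gradients that LMC can meet far out in the direction $w$. It satisfies $\Gamma(tw)=t\,\Gamma(w)$ for $t>0$.

A *controlled path* is an absolutely continuous $\gamma:[0,1]\to\mathbb R^D$ with $\dot\gamma=v-g$, where $v\in L^2$, $g$ is measurable, and $g(t)\in\operatorname{conv}\Gamma(\gamma(t))$ almost everywhere.

**Definition 5 (Tail Certificate).** Let $U$ be locally Lipschitz, positively 2-homogeneous and positive away from 0. It is a *tail certificate* if there is $c>0$ with the following property. Along every controlled path, for almost every $t$, some vector $\zeta$ satisfies

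$$\|\zeta\|\ge c\|\gamma(t)\|\qquad\text{and}\qquad\tfrac d{dt}U(\gamma(t))\le\langle\zeta,v(t)\rangle-\|\zeta\|^2.$$

**Lemma B.2.** Let $U$ be a tail certificate with $U\le V+o(\|w\|^2)$ at infinity, and let $\pi_0$ be admissible. For each $\theta\in(0,1)$, we have $\mathbb Ee^{\theta U(W_k)}\le C$ for all $k$ and all small $h$.

*Proof.* Fix $\theta_1\in(\theta,1)$ and put $\hat U=\theta_1U$. Along a controlled path,

$$\tfrac d{dt}\hat U(\gamma)\le\tfrac14\|v\|^2-\theta_1(1-\theta_1)\|\zeta\|^2\le\tfrac14\|v\|^2-c_1\hat U(\gamma)$$

for some $c_1>0$. Hence

$$\hat U(\gamma(t))\le e^{-c_1t}\hat U(\gamma(0))+\tfrac14\|v\|_{L^2}^2.\tag{7}$$

Choose $\delta>0$ so that $(1+\delta)\theta<\theta_1$ and $\varrho:=e^{-c_1/2}+\delta<1$.

**Step 1: A discrete form of (7).** We claim there are $\bar h,K>0$ with the following property. Let $h\le\bar h$ and $v\in L^2[0,1]$, let $\beta$ be continuous with $\beta(0)=0$, and let

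$$x(t)=x(0)+\int_0^t\big(v(t')-\nabla V(x(\underline{t'}))\big)\,dt'+\beta(t).$$

Then for all $t\le1$,

$$\hat U(x(t))\le(e^{-c_1t}+\delta)\,\hat U(x(0))+\tfrac{1+\delta}4\|v\|_{L^2}^2+K\big(1+\sup\|\beta\|^2\big).\tag{8}$$

Suppose not. Then for each $j$ there are $x_j,v_j,\beta_j,t_j$ and a step-size at most $1/j$ that violate (8) with $K=j$. Put $R_j^2=\|x_j(0)\|^2+\|v_j\|_{L^2}^2$. Linear growth and Grönwall's inequality give

$$\sup\|x_j\|\le C\big(1+R_j+\sup\|\beta_j\|\big).$$

Since $\hat U(w)\le C\|w\|^2$, the violation implies $(j-C)(1+\sup\|\beta_j\|^2)\le CR_j^2$. So $R_j\to\infty$ and $\beta_j/R_j\to0$ uniformly.

The functions $g_j(t)=R_j^{-1}\nabla V(x_j(\underline t))$ are uniformly bounded, and $(x_j-\beta_j)/R_j$ is bounded in $H^1$. Pass to a subsequence along which $t_j\to t_\infty$, $x_j/R_j\to\gamma$ uniformly, and $v_j/R_j\rightharpoonup v$ and $g_j\rightharpoonup g$ in $L^2$. Then $\dot\gamma=v-g$.

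For each $t$, every limit point of $g_j(t)$ lies in $\Gamma(\gamma(t))$. By Mazur's lemma $g(t)\in\operatorname{conv}\Gamma(\gamma(t))$ almost everywhere, so $\gamma$ is a controlled path.

Let $I=\lim\|v_j\|_{L^2}^2/R_j^2=1-\|\gamma(0)\|^2$, so that $I\ge\|v\|_{L^2}^2$. Dividing the violated inequality by $R_j^2$ gives, in the limit,

$$\hat U(\gamma(t_\infty))\ge(e^{-c_1t_\infty}+\delta)\,\hat U(\gamma(0))+\tfrac{1+\delta}4I.$$

Together with (7), this forces $\gamma(0)=0$ and $I=0$. That contradicts $I=1-\|\gamma(0)\|^2$ and proves (8).

**Step 2: Inserting the noise.** Divide $[0,1]$ into $N$ equal intervals. Write $\sqrt2B_t=\int_0^tv+\beta(t)$, where the first term is the piecewise linear interpolation on this grid.

Then $\frac12\|v\|_{L^2}^2$ is $\chi^2$ with $ND$ degrees of freedom. The process $\beta$ is independent of $v$, and $\sup\|\beta\|^2$ is $2/N$ times the largest squared supremum of $N$ standard Brownian bridges. These suprema have Gaussian tails, so we can fix $N$, independently of $h$, with $\mathbb Ee^{K\sup\|\beta\|^2}<\infty$.

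Multiply (8) by $\theta/\theta_1$ and exponentiate. Since $(1+\delta)\theta/\theta_1<1$, the $\chi^2$ term is integrable. For $ih\le1$ we obtain

$$\mathbb E\big[e^{\theta U(W_{k+i})}\,\big|\,W_k\big]\le C\exp\big((e^{-c_1ih}+\delta)\,\theta U(W_k)\big).$$

Write $M_k=\mathbb Ee^{\theta U(W_k)}$ and $i_0=\lfloor1/h\rfloor$, so that $i_0h\ge\frac12$. Since $(1+\delta)\theta<1$, admissibility gives $M_k\le C$ for $k\le i_0$. Jensen's inequality gives $M_{k+i_0}\le CM_k^{\varrho}$. As $\varrho<1$, the sequence $M_k$ is bounded, uniformly in $h$. ∎

**Proposition B.3 (A Criterion for Convergence at Order $q$).** Let $V$ be regular with a gradient of linear growth, and let $\mu$ satisfy a Poincaré inequality. Suppose a tail certificate $U$ and a number $\theta_*\in(0,1]$ satisfy, at infinity,

$$\theta_*V-o(\|w\|^2)\le U\le V+o(\|w\|^2).$$

Then LMC converges at every order $q\ge1$ with $1-1/q<\theta_*$.

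*Proof.* By monotonicity in $q$ we may assume $q>1$. Choose $q'>q$ and $\theta,\theta'$ with $1-1/q'<\theta<\theta'<\theta_*$. Lemma B.2 gives $\mathbb Ee^{\theta'V(W_k)}\le C$. In particular Lemma B.1 applies.

For small $h$ and all $w,y$, linear growth gives

$$|V(w)-V(y)|\le\frac{\|w-y\|^2}{8h}+Ch(1+\|y\|^2),$$

$$\frac{\|w-y+h\nabla V(y)\|^2}{4h}\ge\frac{\|w-y\|^2}{8h}-Ch(1+\|y\|^2).$$

Since $V(y)\ge c\|y\|^2$, it follows for small $h$ that

$$\theta V(w)-\frac{\|w-y+h\nabla V(y)\|^2}{4h}\le\theta'V(y)+1.$$

Exponentiate and average over $y\sim\pi_{k-1}$. This shows that the Lebesgue density of $\pi_k$ is at most $Ch^{-D/2}e^{-\theta V}$. As $q'\theta>q'-1$, we get $\|\rho\|_{q'}\le Ch^{-D/2}$, and therefore $\|\omega\|_{q'}\le Ch^{-D/2}$.

Since $\|\omega\|_1$ is negligible, interpolation between $L^1$ and $L^{q'}$ shows that $\|\omega\|_q$ is negligible. Take an even $j\ge q$. The binomial expansion and $\int u\,d\mu=0$ give $\|1+u\|_j^j=1+O(h\ell^b)$. So

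$$R_q(\pi_k\|\mu)=\frac q{q-1}\log\|\rho\|_q\le\frac q{q-1}\log\big(\|1+u\|_j+\|\omega\|_q\big)=O(h\ell^b).$$

Increasing $b$ by one absorbs the constant. ∎

## Appendix C. Proofs of Main Theorems

### C.1 Properties of the Neural Losses

In Definition 1, let $F(W)=n^{-1/2}\big(a^\top\sigma(Wx_i)-y_i\big)_{i\le n}$, with Jacobian $F'$. Then

$$V=\tfrac1s\big(\|F\|^2+\lambda\|W\|^2\big),\qquad\nabla V=\tfrac2s\big(\lambda W+F'(W)^\top F(W)\big).\tag{9}$$

For an array of slopes $S=(S_{ij})$, define the linear map

$$J_SW=n^{-1/2}\Big(\sum_ja_jS_{ij}\langle w_j,x_i\rangle\Big)_{i\le n}.$$

Then $F'(W)=J_S$ with $S_{ij}=\sigma'(\langle w_j,x_i\rangle)$.

Write $J$ for the case $S\equiv1$. We have $J^\top JW=aa^\top W\Sigma$. So the top eigenvalue of $J^\top J$ is $\alpha$, with unit eigenvector $E=a\hat x^\top/\|a\|$, where $\hat x$ is a unit top eigenvector of $\Sigma$.

**Claim 1.** $\|J_S\|_{\rm op}\le\sqrt\alpha\,\max|S_{ij}|$.

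*Proof.* Cauchy–Schwarz in $j$ gives $\|J_SW\|^2\le\max|S_{ij}|^2\,\|a\|^2\sum_jw_j^\top\Sigma w_j$. ∎

Put $\kappa=M_D^2\alpha\le\lambda_c/2$. By Claim 1, $\|F'\|_{\rm op}\le\sqrt\kappa$ and $\|F(W)\|\le\sqrt\kappa\|W\|+C$. So $\nabla V$ has linear growth, and

$$\langle W,\nabla V\rangle\ge\tfrac2s(\lambda-\kappa)\|W\|^2-C\|W\|,\qquad V\le\tfrac1s(\lambda+\kappa)\|W\|^2+C(1+\|W\|).\tag{10}$$

Since $\sigma''$ is bounded, $\|\nabla^2V\|\le C(1+\|W\|)$, and $V$ is regular. If $\lambda>\kappa$, then $\|\nabla V\|^2$ grows quadratically by (10), while $|\Delta V|$ grows at most linearly. This proves Lemma 3.1.

**Claim 2.** Let $U$ be a positive definite quadratic form with $\langle\nabla U,\nabla V\rangle\ge\|\nabla U\|^2-C\|W\|$. Then $U$ is a tail certificate and $\mu$ satisfies a Poincaré inequality.

*Proof.* Rescaling gives $\langle\nabla U(W),g\rangle\ge\|\nabla U(W)\|^2$ for all $g\in\operatorname{conv}\Gamma(W)$. So Definition 5 holds with $\zeta=\nabla U(\gamma(t))$. Theorem 3.2 applies with $H=1+U$. ∎

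**Claim 3.** Suppose $\sigma(z)=z+o(|z|)$ at infinity. Suppose there are matrices $Y(t)=tE+o(|t|)$, with rows $Y_j(t)$, such that $\sigma'(\langle Y_j(t),x_i\rangle)\to1-\eta$ for all $i,j$ as $|t|\to\infty$. Then (3) holds with

$$M=\tfrac2s(\lambda+\alpha),\qquad m=\tfrac2s(\lambda+\alpha-\eta\alpha).$$

*Proof.* We have $F(Y(t))=tJE+o(|t|)$ and $F'(Y(t))\to(1-\eta)J$. Substitute these in (9) and use $J^\top JE=\alpha E$. ∎

### C.2 Proof of Theorem 4.1

The function $\sigma'$ has mean 1 and takes the value $1-\eta$, so $M_D\ge\max(1,\eta-1)$. Hence $\lambda_c\ge2M_D^2\alpha\ge\max(1,\eta-1)\alpha$, as the statement asserts. The inequality $\lambda>(\eta-1)\alpha$ gives $q_*>1$.

**Step 1: Aligning all pre-activations.** Let $P$ be a period of $\psi$, and consider the homomorphism

$$\phi:\mathbb R^d\to(\mathbb R/P\mathbb Z)^n,\qquad\phi(w)=(\langle w,x_i\rangle)_{i\le n}.$$

Its image is totally bounded. So for each $\epsilon>0$ there is a finite set $\mathcal F_\epsilon\subset\mathbb R^d$ such that $\phi(\mathcal F_\epsilon)$ is an $\epsilon$-net of the image. Thus for every $w$ there is $w'\in\mathcal F_\epsilon$ with $\phi(w-w')$ within $\epsilon$ of 0.

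Let $\epsilon(t)\to0$ so slowly that $\max_{w'\in\mathcal F_{\epsilon(t)}}\|w'\|=o(|t|)$. Subtract such a correction from each row of $tE$, and call the result $Y(t)$. Then $Y(t)=tE+o(|t|)$, and all pre-activations tend to 0 modulo $P$. So all slopes tend to $1-\eta$.

In the setting of the remark after the theorem, also add to each row a fixed bias at which $\psi'=-\eta$. Nothing else in the proof changes.

**Step 2: Parts (b) and (c).** Claim 3 applies, with $m/M=1-1/q_*>0$. The condition $qm\le(q-1)M$ is equivalent to $q\ge q_*$, so Lemma A.1(i) gives (b). Since

$$1-\frac{qm}{(q-1)M}=\frac{q-q_*}{q_*(q-1)},$$

Lemma A.1(ii) gives (c).

**Step 3: Part (a).** Let $V_\infty(W)=\frac1s(\|JW\|^2+\lambda\|W\|^2)$. We have $F(W)=JW+O(1)$ and $F'(W)=J+J_S$ with $|S_{ij}|\le\eta$. So $V=V_\infty+O(1+\|W\|)$, and (9) with Claim 1 gives

$$\|\nabla V-\nabla V_\infty\|\le\tfrac2s\,\eta\sqrt\alpha\,\|JW\|+C.$$

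The spectrum of $J^\top J$ lies in $[0,\alpha]$. The function $t\mapsto t/(\lambda+t)^2$ increases on this interval, because $\lambda\ge\alpha$. Therefore

$$\|JW\|\le\frac{\sqrt\alpha}{\lambda+\alpha}\,\|(\lambda I+J^\top J)W\|=\frac{\sqrt\alpha}{\lambda+\alpha}\cdot\frac s2\,\|\nabla V_\infty\|.$$

Combining the two displays,

$$\|\nabla V-\nabla V_\infty\|\le q_*^{-1}\|\nabla V_\infty\|+C.$$

Put $\theta_*=1-1/q_*$ and $U=\theta_*V_\infty$. Then

$$\langle\nabla U,\nabla V\rangle\ge\theta_*^2\|\nabla V_\infty\|^2-C\|W\|=\|\nabla U\|^2-C\|W\|.$$

By Claim 2 and Proposition B.3, LMC converges whenever $1-1/q<\theta_*$, that is, for $q<q_*$. ∎

### C.3 Proof of Theorem 4.2

(a) We have $\lambda>(2q-1)\kappa\ge\kappa$. By (10), $U=\frac1s(\lambda-\kappa)\|W\|^2$ satisfies Claim 2, and Proposition B.3 applies with $\theta_*=(\lambda-\kappa)/(\lambda+\kappa)$. The condition $1-1/q<\theta_*$ is exactly $\lambda>(2q-1)\kappa$.

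(b) Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Define

$$\sigma(0)=0,\qquad\sigma'(z)=1-2\sum_{l\ge2}\chi(|z|-l^2).$$

Then $\sigma$ is smooth, $M_D=1$, $\sigma''$ is bounded and $\sigma(z)=z+O(\sqrt{|z|})$. Also $\sigma'=-1$ on the set $\mathcal Z=\{\pm l^2:l\ge2\}$.

With one data point $x$ we have $\alpha=\lambda_c/2$. Move each row of $tE$ parallel to $x$ until its inner product with $x$ is the nearest point of $\mathcal Z$. Each row moves by $O(\sqrt{|t|})$. So Claim 3 applies with $\eta=2$, giving $M=\frac2s(\lambda+\alpha)$ and $m=\frac2s(\lambda-\alpha)$.

The condition $qm\le(q-1)M$ of Lemma A.1(i) now reads $\lambda\le(2q-1)\alpha=(q-\frac12)\lambda_c$. ∎

### C.4 Proof of Theorem 4.3

Part (b) is Lemma A.2.

For (a), put $f_\epsilon(w)=\epsilon^2V(w/\epsilon)$. By linear growth, these functions and their gradients are locally bounded, uniformly in $\epsilon\le1$. For each $w$, the definable function $\epsilon\mapsto f_\epsilon(w)$ is monotone near 0, so it has a limit $U(w)$. The convergence is locally uniform by equicontinuity. Thus $U$ is locally Lipschitz and positively 2-homogeneous, $U\ge c\|w\|^2$, and $V=U+o(\|w\|^2)$.

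The set $\Gamma(w)$ of Theorem 3.3 is the one defined in Appendix B.2. Given $g\in\operatorname{conv}\Gamma(w)$, apply that theorem to the curve $t\mapsto tw$ with the selection $t\mapsto tg$. Integrating over $[0,1]$ gives

$$\langle g,w\rangle=2U(w)\ge2c\|w\|^2.\tag{11}$$

By compactness, (11) implies $\liminf_{\|w\|\to\infty}\langle\nabla V(w),w\rangle/\|w\|^2>0$. So Theorem 3.2 with $H=1+\|w\|^2$ gives a Poincaré inequality.

Along a controlled path, Theorem 3.3 gives $\frac d{dt}U(\gamma)=\langle g,v\rangle-\|g\|^2$, and (11) gives $\|g\|\ge2c\|\gamma\|$. So $U$ is a tail certificate with $\zeta=g$. Proposition B.3 applies with $\theta_*=1$. ∎

### C.5 Proof of Theorem 4.4

**Step 1: The gradient is superlinear.** For $z\in\mathbb R^d$ let $G(z)=\frac1{2n}\sum_i\sigma(\langle z,x_i\rangle)^2$. Both activations have $\sigma''(0)=0$, so $\nabla^2G(0)=\sigma'(0)^2\Sigma\ne0$. We can therefore fix $W$ with $\nabla G(w_1)\ne0$. At $a=(R,0,\dots,0)$,

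$$\nabla_{w_1}\tilde L=R^2\nabla G(w_1)+O(R).$$

So Lemma A.2 applies.

**Step 2: A Lyapunov function.** Write $w=(a,W)$ and $\lambda'=2\lambda/s$. Since $\sigma$ and $\sigma'$ are bounded,

$$\nabla_aV=A(W)\,a+O(1),\qquad\nabla_WV=\lambda'W+O(1+\|a\|^2),$$

where $A(W)$ is symmetric and $\lambda'I\preceq A(W)\preceq CI$.

Let $w^+=(a^+,W^+)=w-h\nabla V(w)$, and write $\langle W\rangle=(1+\|W\|^2)^{1/2}$. For small $h$ we have $\|a^+\|\le(1-\lambda'h)\|a\|+Ch$. The square is convex, and $\langle\cdot\rangle$ is convex and 1-Lipschitz. Hence

$$\|a^+\|^2\le(1-\lambda'h)\|a\|^2+Ch,\qquad\langle W^+\rangle\le(1-\lambda'h)\langle W\rangle+C_1h(1+\|a\|^2).$$

So $H(w)=(2C_1/\lambda')\|a\|^2+\langle W\rangle$ satisfies

$$H(w^+)\le(1-\lambda'h/2)\,H(w)+Ch.\tag{12}$$

Letting $h\to0$ gives $-\langle\nabla V,\nabla H\rangle\le C-\lambda'H/2$. The Hessian of $H$ is bounded, so Theorem 3.2 gives a Poincaré inequality.

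**Step 3: Exponential moments.** We have $\|\nabla H\|^2\le CH$ and

$$H(w^++\sqrt{2h}\,\xi)\le H(w^+)+\sqrt{2h}\,\langle\nabla H(w^+),\xi\rangle+Ch\|\xi\|^2.$$

For a small fixed $\epsilon>0$, a Gaussian integral and (12) give

$$\mathbb Ee^{\epsilon H(w^++\sqrt{2h}\xi)}\le e^{\epsilon(1+C\epsilon h)H(w^+)+Ch}\le e^{\epsilon(1-\lambda'h/4)H(w)+Ch}.$$

Put $M_k=\mathbb Ee^{\epsilon H(W_k)}$, where $W_k$ now contains both layers. By Jensen's inequality,

$$\log M_{k+1}\le(1-\lambda'h/4)\log M_k+Ch.$$

For small $\epsilon$ we have $\epsilon H\le V/2+C$, so $M_0<\infty$ by admissibility. Thus $M_k$ is bounded uniformly in $k$ and in small $h$. Since $H\ge c\|w\|$, Lemma B.1 gives convergence at order 1. ∎

### C.6 Proof of Corollary 4.5

All the potentials are regular and tame. By Theorem 4.3, it suffices to decide whether the gradient has linear growth. For (a), this was shown in Appendix C.1.

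In the cases listed in (b), the derivative of the loss with respect to the output of the net is bounded. Each partial derivative of the net is a product of bounded factors and at most one trained layer. So the gradient has linear growth.

For the remaining cases, set $W^1=0$. The net and all its pre-activations then vanish, and

$$\nabla_{W^1}\tilde L=-c_0\,(W^2)^\top\cdots(W^{K-1})^\top a\,\Big(\frac1n\sum_iy_ix_i\Big)^{\!\top},$$

where $c_0=1$ for squared loss and $c_0=\frac12$ for logistic loss. This is a non-zero homogeneous polynomial in the trained weights. Its degree is $K-2$ if $a$ is fixed and $K-1$ if $a$ is trained. So linear growth fails for $K\ge4$ and $K\ge3$ respectively. The one case left is $K=2$ with $a$ trained under squared loss, which is Theorem 4.4. ∎
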